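\documentclass[onecolumn]{article}
\usepackage[a4paper, total={6in, 8.5in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sC}{\mathsf{C}}

\title{Cooperative Bandits with Momentum:\\ Simultaneously Optimal Regret for All Agents\\ on Every Communication Schedule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Cooperative nonstochastic bandits have mostly been analyzed on fixed networks with a common edge delay. How unequal delays affect the regret of an individual agent has remained open. We determine this regret, up to logarithmic factors, for an arbitrary communication schedule, including directed links, changing topologies and outages. With $K$ arms and an oblivious adversary, the optimal regret of agent $v$ at time $t$ is
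\[
\sqrt t+\max_I\ \min\Big\{|I|,\sqrt{K|I|/n_v(I)}\Big\},
\]
where $I$ ranges over past time intervals and $n_v(I)$ counts the agents that can reach $v$ within $I$. The lower bound holds even if the schedule is known and all other agents work only for $v$. One algorithm attains it for all agents and all times at once, with high probability and without knowing the schedule. Hence, up to logarithmic factors, the agents' worst-case regrets never have to be traded against each other. The algorithm resembles a construction in decentralized training: an auxiliary copy that moves by sign steps, corrected by a local momentum.
\end{abstract}

\section{Introduction}
Agents that face the same bandit problem can learn faster by sharing what they observe. Formally, there are $N$ agents, $K\ge2$ arms, and reward vectors $r_1,\dots,r_T\in[0,1]^K$. In round $s$, agent $v$ pulls an arm $I_s^v$ and observes its reward. The individual regret of $v$ at time $t$ is
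\begin{equation}\label{regret}
R_v(t)=\max_{i\in[K]}\sum_{s=1}^t r_{s,i}-\sum_{s=1}^t r_{s,I_s^v}\ .
\end{equation}
An isolated agent has worst-case regret of order $\sqrt{Kt}$ for $t\ge K$. The observations of others can reduce it, but they arrive late, and they reach different agents at different times.

Several methods control Eq.~\eqref{regret} on a fixed graph. For example, \cite{cgmm} bounds the regret averaged over agents, and \cite{barOn} bounds the regret of each agent in terms of its degree. The work \cite{yi} allows a common delay $d$ on all edges. It asks whether the optimal dependence on $K$ and $d$ can be attained together, and how heterogeneous edge delays affect individual regrets.

However, real networks are neither fixed nor homogeneous. This raises two questions. What is the smallest regret that a given agent can have under a given pattern of communication? And can all agents have their smallest regret together? One might expect the second answer to be negative. Exploration is costly, and a poorly connected agent needs its contacts to explore arms that they may prefer to abandon. We answer both questions for every schedule, in the model of \cite{cgmm} where messages can be relayed. Corollary~\ref{cor} shows that the second answer is positive up to logarithmic factors.

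Our aim of making stale information cheap comes from the decentralized momentum SGD of Gao and Huang \cite{gao}. There, a worker keeps a momentum that is never averaged, together with an auxiliary copy of its iterate that is refreshed occasionally by a compressed difference, such as a sign. Iterate and momentum combine into an exact running sum, so staleness affects only a higher-order term. We apply a loosely similar decomposition to the cumulative reward of each arm. The copy determines a sampling distribution, and the momentum adds a linear correction to it. We overweight this correction, so that each movement of the copy comes with a gain larger than the cost of its staleness. Our contributions are as follows:
\begin{itemize}
\item We propose \textit{cooperative bandits with momentum} (CoBM). It needs no knowledge of the schedule, and its high-probability guarantee holds for all agents and times simultaneously.
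\item We prove a lower bound for each schedule, agent and time that matches this guarantee up to logarithmic factors. In particular, this answers the two questions of \cite{yi} above, up to logarithmic factors, when relaying is allowed.
\item We show that the exploration which agents can afford within their own optimal regret already suffices for everyone who hears from them.
\end{itemize}

\section{Related Works}
\textbf{Cooperative Bandits}. The nonstochastic problem originates in \cite{ak}. With messages relayed for $d$ hops, \cite{cgmm} obtains average regret $\tilde O(\sqrt{(d+1+K\alpha_d/N)T})$, where $\alpha_d$ is the independence number of the $d$-th power of the graph. On a long path this gives $\tilde O(K^{1/4}\sqrt T)$. The individual bound of \cite{barOn} is $\tilde O(\sqrt{(1+K/\deg v)T})$ for $T\ge K^2\ln K$. Individual regret with stochastic rewards is studied in \cite{barnea}. In \cite{qiu}, agents observe different losses and are evaluated on their average. That is a different problem, in which the spectral gap necessarily enters the coefficient of $\sqrt T$.

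\textbf{Delayed Communication}. The upper bounds of \cite{yi}, whose protocols do not relay observations, contain a term of order $\sqrt{dT}$ or larger. Theorem~4.1 of that work also states a lower bound of order $\sqrt{dT\log K}$, by comparison with a learner all of whose feedback is delayed. This term cannot hold in general when an agent sees its own reward at once: for $K=2$, running Exp3 \cite{auer} alone gives $O(\sqrt T)$ for every $d$. Section~\ref{examples} gives the dependence on $d$ in our model.

\textbf{Momentum and Auxiliary Copies}. The auxiliary copy in \cite{gao} comes from \cite{choco}, and the running-sum argument follows \cite{yu}. We use sign steps to keep the sampling weights piecewise constant, rather than to save bandwidth. We also borrow pooled importance weights from \cite{cgmm}, the enlargement of their denominators from implicit exploration \cite{neu}, and inverse-square exploration from \cite{ab}. The gain from betting on a running sum appears in \cite{kp}, and paying for one cost with negative regret appears in \cite{corral}.

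\section{Preliminaries}
\subsection{Notations}
The letters $u,v$ denote agents, $i,j$ denote arms, and $s,t$ denote rounds. $G_i(t)=\sum_{s<t}r_{s,i}$ is the reward of arm $i$ before round $t$. For a confidence level $\delta\in(0,1)$, we put $\iota=\ln(100NKT^3/\delta)$. We omit the agent index when it is $v$. The symbols $O(\cdot)$ and $\asymp$ hide absolute constants.

\subsection{Communication Schedule}
A schedule is a relation $\prec$ on agent--round pairs. We write $(u,s)\prec(v,t)$ if the outcome of round $s$ at agent $u$ can reach $v$ before $v$ plays round $t$. A protocol chooses $I^v_t$ from random seeds and from the outcomes of the pairs preceding $(v,t)$. Message size is unrestricted. For $s<t$, define the \emph{pool} and its size by
\[
\cN_v(s,t)=\{u:(u,s)\prec(v,t)\}\ ,\qquad n_v(s,t)=|\cN_v(s,t)|\ .
\]

\begin{definition}
The isolation of agent $v$ at time $t$ is
\begin{equation}\label{isolation}
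h_v(t)=\max\Big\{\sqrt t,\ \max_{1\le s<t'\le t}\min\Big\{t'-s,\ \sqrt{\frac{K(t'-s)}{n_v(s,t')}}\Big\}\Big\}\ ,
\end{equation}
with $h_v(1)=1$.
\end{definition}
Before playing round $t$, agent $v$ can compute $h_v(t)$ by counting the observations it has received.

\subsection{Assumption}
\begin{assumption}\label{order}
The relation $\prec$ is transitive, $(u,s)\prec(v,t)$ implies $s<t$, and $(v,s)\prec(v,t)$ whenever $s<t$.
\end{assumption}
\begin{assumption}\label{oblivious}
The rewards and the schedule are fixed before play begins.
\end{assumption}
Assumption~\ref{order} says that agents remember their own outcomes and can relay what they hear. It has the following consequences.

\begin{lemma}\label{basic}
The pool $\cN_v(s,t)$ contains $v$, and it can only grow when $s$ decreases or $t$ increases. If $u\in\cN_v(s,t)$ and $s_0<s$, then $\cN_u(s_0,s)\subseteq\cN_v(s_0,t)$. Moreover, $h_v(t-1)\le h_v(t)\le2h_v(t-1)$.
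\end{lemma}
\begin{proof}
The claims about pools follow from Assumption~\ref{order}. If $t-s\ge2$, the pair $(s,t)$ contributes to Eq.~\eqref{isolation} at most twice as much as $(s,t-1)$. The pair $(t-1,t)$ contributes at most $1$.
\end{proof}

\section{Methodology}
\subsection{Cooperative Bandits with Momentum}
Set $\epsilon=10^{-4}$, $\gamma=10^{-2}$ and $L=\lceil10\iota/\epsilon\rceil$, and let $\Lambda\ge2/\epsilon$ be a sufficiently large absolute constant. For agent $v$, let $b_t$ be the least power of two that is at least $2\Lambda\iota^{3/2}h_v(t)$.

In round $t$, the agent computes a base distribution $q_t$ and a corrected distribution $p_t$. It then privately draws a type $\sigma_t\in\{\sA,\sB,\sC\}$ with probabilities $\frac12,\frac14,\frac14$. Types $\sA$ and $\sB$ pull from $q_t$, and type $\sC$ pulls from $p_t$. Observations of type $\sA$ drive the copy, and those of type $\sB$ drive the momentum. We write $\chi_t=\one\{\sigma_t\ne\sA\}$ and
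\[
g_{t,i}=r_{t,i}-\langle q_t,r_t\rangle\ ,\qquad Z_i(t)=\sum_{s<t}g_{s,i}\ .
\]

The agent keeps a nondecreasing offset $\lambda$. The \emph{lag} of arm $i$ is $x_i=\lambda-Z_i(t)$. Its auxiliary copy is $k_ia_i$, where $k_i$ is an integer and the \emph{scale} $a_i$ is a nondecreasing power of two. With $D=\min_ja_j$, the copies define
\begin{equation}\label{weights}
\pi_i=(1+\epsilon)^{L-k_i}\ ,\quad \rho_i=\frac{\gamma D^2}{Ka_i^2}\ ,\quad w_i=\pi_i+\rho_i\ ,\quad W=\sum_iw_i\ .
\end{equation}
The term $\pi_i$ favors good arms, and $\rho_i$ provides exploration. The lag is estimated by $y_i=\lambda-\hat Z_i(t)$, where
\begin{equation}\label{estimate}
\begin{aligned}
&\hat Z_i(t)=\hat G_i(t)-\sum_{s<t}2\cdot\one\{\sigma_s=\sA\}\,r_{s,I_s}\ ,\qquad Q_{s,i}=\frac12\sum_{u\in\cN_v(s,t)}q^u_{s,i}\ ,\\
&\hat G_i(t)=\min\Big\{t,\ \sum_{s<t}\sum_{u\in\cN_v(s,t)}\frac{\one\{\sigma_s^u=\sA,\,I_s^u=i\}\,r_{s,i}}{\max\{Q_{s,i},\,\Lambda\iota/a_i\}}\Big\}\ .
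\end{aligned}
\end{equation}

When $y_i$ differs from the copy by at least $a_i$, the copy takes a sign step. The steps of arm $i$ divide the execution into \emph{epochs} of that arm, during which $\pi_i$ and $a_i$ are constant. Let $t_i$ and $\lambda_i$ be the round and the offset at the start of the current epoch. The momentum accumulates the estimated advantage of arm $i$ since then:
\begin{equation}\label{momentum}
\begin{aligned}
&\hat m_{t,i}=\sum_{s=t_i}^{t-1}\Big(\chi_s\tilde r^{(t)}_{s,i}-2\cdot\one\{\sigma_s=\sB\}\,r_{s,I_s}\Big)\ ,\\
&\tilde r^{(t)}_{s,i}=\sum_{u\in\cN_v(s,t)}\frac{\one\{\sigma_s^u=\sB,\,I_s^u=i\}\,r_{s,i}}{\tilde Q^{(t)}_{s,i}}\ ,\qquad
\tilde Q^{(t)}_{s,i}=\frac12\sum_{u\in\cN_v(s,t)}\chi^u_sq^u_{s,i}\ .
\end{aligned}
\end{equation}
Here $\tilde r^{(t)}_{s,i}$ is needed only when $\chi_s=1$, and then its denominator is positive. Arm $i$ is \emph{active} while $\lambda-\lambda_i<a_i/2$. The corrected distribution is
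\begin{equation}\label{tilt}
p_t=\Big(1-\sum_i\beta_{t,i}\Big)q_t+\beta_t\ ,\qquad \beta_{t,i}=\one\{i\text{ is active}\}\,\frac{\pi_i\hat m_{t,i}}{4a_i}\ .
\end{equation}

\begin{algorithm}[h]
\caption{Cooperative Bandits with Momentum (CoBM), run by every agent}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\lambda=2Lb_1$. For all $i$: $a_i=b_1$, $k_i=2L$, $(t_i,\lambda_i)=(1,\lambda)$.
\FOR{$t=1,\dots,T$}
\STATE Compute $b_t$ and all $\hat Z_i(t)$. Below, $y_i$, $D$, $w$ and $W$ follow the current $\lambda,k,a$.
\LOOP
\WHILE{some arm has $|y_i-k_ia_i|\ge a_i$}
\STATE \emph{Step:} set $k_i\leftarrow k_i+\mathrm{sign}(y_i-k_ia_i)$ and $(t_i,\lambda_i)\leftarrow(t,\lambda)$. If now $k_i=4L$, set $(k_i,a_i)\leftarrow(2L,2a_i)$.
\ENDWHILE
\STATE If $W\le1$ and $D\ge b_t$, leave the loop.
\STATE \emph{Raise:} increase $\lambda$ until $y_i-k_ia_i=a_i$ for some arm.
\ENDLOOP
\STATE Set $q_t=w/W$ and compute $p_t$. If $p_t$ has a negative entry, replace it by $q_t$.
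\STATE \emph{Play:} draw $\sigma_t$. Pull $I_t\sim p_t$ if $\sigma_t=\sC$, and $I_t\sim q_t$ otherwise.
\STATE Send the record $(v,t,\sigma_t,q_t,I_t,r_{t,I_t})$ and relay all known records, as the schedule permits.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The loop in Algorithm~\ref{alg} terminates. Once $\lambda$ starts to rise, all steps go upward, so eventually every arm has $a_i\ge b_t$ and $k_i\ge2L$. Then $W\le\gamma+K(1+\epsilon)^{-L}\le1$. At every play we therefore have
\begin{equation}\label{play}
q_{t,i}\ge\pi_i+\rho_i\ ,\qquad\sum_i\pi_i\le1\ ,\qquad D\ge b_t\ .
\end{equation}

Intuitively, a stale copy loses $O(\epsilon\pi_ia_i)$ per epoch. An epoch typically ends because the arm has moved by about $a_i$, and then the momentum has earned a constant multiple of $\pi_ia_i$, whichever way the arm moved. Since Eq.~\eqref{tilt} is linear in the momentum, noisy recent observations do not bias this gain.

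\begin{theorem}\label{upper}
Under Assumptions~\ref{order}--\ref{oblivious}, suppose that every agent runs Algorithm~\ref{alg}. There is an absolute constant $C$ such that, with probability at least $1-\delta$,
\[
R_v(t)\le C\,\iota^{5/2}\,h_v(t)\qquad\text{for all }v\in[N]\text{ and }t\in[T]\ .
\]
\end{theorem}
Supplement~\ref{proof1} contains the proof. The numbers $N$ and $T$ enter the algorithm only through $\iota$, so upper bounds on them suffice.

\subsection{Simultaneous Optimality}
We next show that no agent can do substantially better, whatever the others do on its behalf.

\begin{theorem}\label{lower}
Fix a schedule satisfying Assumption~\ref{order}, an agent $v$ and a time $t$. For every protocol, even one that knows the schedule and uses shared randomness, there is a fixed reward sequence with $\E[R_v(t)]\ge h_v(t)/32$.
\end{theorem}
Supplement~\ref{proof2} contains the proof. Let $R^*_v(t)$ be the infimum of the worst-case value of $\E[R_v(t)]$ over all protocols, each of which may be designed for this schedule and this pair $(v,t)$ alone. Taking $\delta=1/(2T)$ in Theorem~\ref{upper} gives the following.

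\begin{corollary}\label{cor}
For every schedule and every reward sequence, Algorithm~\ref{alg} satisfies
\[
\E[R_v(t)]\le O\big(\ln^{5/2}(NKT)\big)\,R^*_v(t)\qquad\text{for all }v\text{ and }t\ .
\]
Moreover, $h_v(t)/32\le R_v^*(t)\le O(\ln^{5/2}(NKT))\,h_v(t)$.
\end{corollary}

\begin{remark}
Any collection of regret targets that can be met one at a time can thus be met jointly, up to logarithmic factors. The reason is Lemma~\ref{coverage}. If few agents reach $v$ during a long interval, then those agents have themselves heard from few others. Their own optimal regret is then large enough to pay for the exploration that $v$ needs.
\end{remark}

\section{Examples}\label{examples}
This paper is theoretical. In place of experiments, we evaluate Eq.~\eqref{isolation} on several schedules.
\begin{itemize}
\item \textbf{Heterogeneous delays.} Consider a fixed directed graph in which a message sent after round $s$ along edge $e$ can be used in round $s+d_e$, where $d_e\ge1$ is an integer. Let $B_v(\tau)$ be the set of agents with a path to $v$ of total delay at most $\tau$. Then
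\[
h_v(t)\asymp\sqrt t+\max_{1\le\tau<t}\min\Big\{\tau,\sqrt{K\tau/|B_v(\tau)|}\Big\}\ .
\]
\item \textbf{Clusters.} Suppose that $m$ agents, including $v$, are within delay $1$ of $v$, and all others are at delay $d$. For $t\ge\max\{K,d\}$,
\[
h_v(t)\asymp\sqrt{(1+K/N)t}+\min\big\{d,\sqrt{Kd/m}\big\}\ .
\]
For $m=1$ and $K=N=d=\sqrt T$, our regret is $\tilde O(\sqrt T)$. The guarantees of \cite{cgmm,yi}, and that of playing alone, are of order at least $T^{3/4}$.
\item \textbf{Outages.} Suppose that after each round either all agents exchange everything or nobody communicates. Let $p$ be the longest silent run before time $t\ge K$. Every pool has size $1$ or $N$, so $h_v(t)\asymp\sqrt{(1+K/N)t}+\min\{p,\sqrt{Kp}\}$. Only the longest outage matters, however many there are.
\item \textbf{Periodic communication on changing graphs.} Suppose that neighbors communicate once every $p$ rounds, on a strongly connected graph that may differ each time. Going backward in time, each exchange enlarges an incomplete pool, so $n_v(s,t)\ge\min\{N,1+\lfloor(t-s)/p\rfloor\}$. Hence $h_v(t)=O(\sqrt{(1+K/N)t}+\sqrt{Kp})$, which is tight for $t\ge p\ge K$. For $N\le K$, any period $p\le T/N$ preserves the linear speedup at time $T$, up to logarithmic factors.
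\end{itemize}

\section{Conclusions}
We characterized the regret of each agent in cooperative nonstochastic bandits on every communication schedule, up to logarithmic factors. One algorithm attains all of these values together without knowing the schedule. It combines a stale auxiliary copy with a local momentum whose gain pays for the staleness. We have not optimized constants or logarithmic factors, and on well-connected fixed graphs earlier bounds have smaller ones. The analysis requires an oblivious adversary and does not limit message size.

\begin{thebibliography}{99}
\bibitem{corral} A. Agarwal, H. Luo, B. Neyshabur, and R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
\bibitem{ab} J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. COLT, 2009.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire. The nonstochastic multiarmed bandit problem. SIAM J. Comput., 2002.
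\bibitem{ak} B. Awerbuch and R. Kleinberg. Competitive collaborative learning. J. Comput. Syst. Sci., 2008.
\bibitem{barOn} Y. Bar-On and Y. Mansour. Individual regret in cooperative nonstochastic multi-armed bandits. NeurIPS, 2019.
\bibitem{barnea} I. Barnea, T. Lancewicki, and Y. Mansour. Individual regret in cooperative stochastic multi-armed bandits. arXiv:2411.06501.
\bibitem{cgmm} N. Cesa-Bianchi, C. Gentile, Y. Mansour, and A. Minora. Delay and cooperation in nonstochastic bandits. COLT, 2016.
\bibitem{freedman} D. Freedman. On tail probabilities for martingales. Ann. Probab., 1975.
\bibitem{gao} H. Gao and H. Huang. Periodic stochastic gradient descent with momentum for decentralized training. arXiv:2008.10435.
\bibitem{kp} M. Kapralov and R. Panigrahy. Prediction strategies without loss. NeurIPS, 2011.
\bibitem{choco} A. Koloskova, S. Stich, and M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML, 2019.
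\bibitem{neu} G. Neu. Explore no more: Improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
\bibitem{qiu} H. Qiu, M. Zhang, and N. Cesa-Bianchi. Near-optimal regret for distributed adversarial bandits: A black-box approach. arXiv:2602.06404.
\bibitem{yi} J. Yi and M. Vojnovi\'c. On regret-optimal cooperative nonstochastic multi-armed bandits. arXiv:2211.17154.
\bibitem{yu} H. Yu, R. Jin, and S. Yang. On the linear speedup analysis of communication efficient momentum SGD for distributed non-convex optimization. ICML, 2019.
\end{thebibliography}

\section{Supplement}
\subsection{Proof of Theorem~\ref{upper}}\label{proof1}
We use Freedman's inequality \cite{freedman} in the following form. If martingale differences satisfy $\xi_l\le B$ and their conditional variances sum to at most $S$, then
\begin{equation}\label{freed}
\Pr\Big[\sum_l\xi_l>\sqrt{2S\iota}+B\iota\Big]\le e^{-\iota}\ .
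\end{equation}
In the lemmas below, the constants in $O(\cdot)$ do not depend on $\Lambda$. The first lemma concerns the schedule alone.

\begin{lemma}\label{coverage}
Fix $v,t$, and write $h=h_v(t)$ and $n_s=n_v(s,t)$. There are a set $F\subseteq[t-1]$ and positive numbers $\ell_s$, for $s\in[t-1]\setminus F$, such that $|F|\le4\iota h$, $\sum_{s\notin F}1/\ell_s\le2\iota^2$, and
\[
\min\{h_u(s),h\}^2\ge\frac{K\ell_s}{2n_s}\qquad\text{for all }s\notin F\text{ and }u\in\cN_v(s,t)\ .
\]
\end{lemma}
\begin{proof}
Since $n_s$ is nonincreasing, the value of $\lfloor\log_2n_s\rfloor$ divides $[t-1]$ into at most $2\iota$ intervals. Let $s_0$ be the first round of the interval containing $s$, so that $n_{s_0}\le2n_s$. Put $\ell_s=s-s_0$ and $F=\{s:\ell_s\le h\}$. Each interval contributes at most $h+1\le2h$ rounds to $F$, and at most $1+\ln T\le\iota$ to the sum.

Let $s\notin F$. Then $t-s_0>h$, so Eq.~\eqref{isolation} for the pair $(s_0,t)$ forces
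\[
h^2\ge\frac{K(t-s_0)}{n_{s_0}}\ge\frac{K\ell_s}{2n_s}\ .
\]
For $u\in\cN_v(s,t)$, Lemma~\ref{basic} gives $n_u(s_0,s)\le n_{s_0}\le2n_s$. Thus $h_u(s)^2\ge\min\{\ell_s^2,K\ell_s/(2n_s)\}$. The second term is the smaller one, because $\ell_s>h$.
\end{proof}

Call a power of two $a$ \emph{admissible} for $(v,t)$ if $a\ge\Lambda\iota^{3/2}h_v(t)$. By Eq.~\eqref{play} and Lemma~\ref{basic}, the scales of $v$ are admissible for $(v,t)$ from play $t-1$ onward. Say that arm $i$ is \emph{$a$-covered before $t$} if
\begin{equation}\label{covered}
q^u_{s,i}\ge\frac{\gamma}{25K}\min\Big\{1,\frac{\Lambda\iota^{3/2}h_u(s)}{a}\Big\}^2\qquad\text{for all }u\text{ and all }s<t\ .
\end{equation}

\begin{lemma}\label{conc}
With probability at least $1-\delta/2$, the following hold for all $v$, $i$, $s_0<t$, and all $a$ admissible for $(v,t)$.
\begin{enumerate}
\item[(a)] If $i$ is $a$-covered before $t$, then $|\hat G_i(t)-G_i(t)|\le\epsilon a/2$, where $\hat G_i(t)$ is computed with $a_i=a$.
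\item[(b)] If $i$ is $a$-covered before $t$, then $\sum_{s=s_0}^{t-1}\chi_s(r_{s,i}-\tilde r^{(t)}_{s,i})\le\epsilon a/2$.
\item[(c)] The sum over $s_0\le s<t$ of each of the following has absolute value at most $\epsilon a/2$:
\[
\begin{aligned}
\xi^1_s&=2\cdot\one\{\sigma_s=\sA\}r_{s,I_s}-\langle q_s,r_s\rangle\ ,&
\xi^2_s&=(\chi_s-\tfrac12)g_{s,i}\ ,\\
\xi^3_s&=2\cdot\one\{\sigma_s=\sB\}r_{s,I_s}-\chi_s\langle q_s,r_s\rangle\ ,&
\xi^4_s&=r_{s,I_s}-\langle q_s,r_s\rangle-\tfrac12\chi_s\langle p_s-q_s,r_s\rangle\ .
\end{aligned}
\]
\end{enumerate}
\end{lemma}
\begin{proof}
The sequences in (c) are martingale differences bounded by $2$. By Eq.~\eqref{freed}, their sums are $O(\sqrt{t\iota}+\iota)=O(a/\Lambda)$.

For (a) and (b), stop all martingales just before the first round in which the inequality in Eq.~\eqref{covered} fails. This is allowed because every $q^u_s$ is determined before round $s$. Take $F$ and $\ell_s$ from Lemma~\ref{coverage}. Before stopping, for $s\notin F$ and $u\in\cN_v(s,t)$, admissibility gives
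\[
q^u_{s,i}\ge\frac{\gamma\Lambda^2\iota^3\min\{h,h_u(s)\}^2}{25Ka^2}\ge\frac{\theta_s}{n_s}\ ,\qquad\text{where }\theta_s=\frac{\gamma\Lambda^2\iota^3\ell_s}{50a^2}\ .
\]
We also have
\[
\sum_{s\notin F}\frac1{\theta_s}\le\frac{10^4a^2}{\Lambda^2\iota}\ ,\qquad |F|\le\frac{4a}{\Lambda}\ .
\]

For (a), put $\kappa=\Lambda\iota/a$, and note that $Q_{s,i}\ge\theta_s/2$ outside $F$. Round $s$ of the double sum in Eq.~\eqref{estimate} has conditional mean $r_{s,i}\min\{1,Q_{s,i}/\kappa\}$. The total bias is therefore at most
\[
|\{s:Q_{s,i}<\kappa\}|\le|F|+\kappa\sum_{s\notin F}2/\theta_s=O(a/\Lambda)\ .
\]
Reveal the agents one at a time within each round. The increments are bounded by $1/\kappa$, and their conditional variances sum to at most $|F|/\kappa+\sum_{s\notin F}2/\theta_s=O(a^2/(\Lambda^2\iota))$. By Eq.~\eqref{freed}, the deviation is $O(a/\Lambda)$ in both directions. Truncation at $t$ cannot increase the error.

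For (b), each summand is at most $1$, so the rounds in $F$ contribute $O(a/\Lambda)$. For $s\notin F$, let $n'_s=\sum_{u\in\cN_v(s,t)}\chi_s^u$. Given the past and all $\chi^u_s$, the summand has mean zero. It vanishes if $\chi_s=0$, and otherwise its variance is at most $1/\tilde Q^{(t)}_{s,i}\le2n_s/(\theta_sn_s')$. By symmetry among the agents in the pool, $\E[\chi_s/n'_s]\le1/n_s$, where $0/0=0$. So the variance given the past is at most $2/\theta_s$, and Eq.~\eqref{freed} bounds the sum by $O(a/\Lambda)$.

For large $\Lambda$, all these bounds are at most $\epsilon a/2$. Parts (a) and (b) are trivial for $a>2T/\epsilon$, which leaves at most $T$ values of $a$. In total we have used Eq.~\eqref{freed} at most $11NKT^3$ times, and a union bound finishes the proof.
\end{proof}

Let $\cS$ be the $\sigma$-field generated by all $\chi_s^u$ and all pulls of type $\sA$, over the whole game. All base distributions, offsets, copies and epochs are $\cS$-measurable. Given $\cS$, the remaining type choices and the pulls of type $\sB$ are independent across pairs $(u,s)$, with
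\begin{equation}\label{indep}
\Pr[\sigma^u_s=\sB,\ I_s^u=i\mid\cS]=\chi_s^uq^u_{s,i}/2\ .
\end{equation}
Let $\mathcal E$ be the event that Lemma~\ref{conc}(a) holds and Lemma~\ref{conc}(c) holds for $\xi^1$ and $\xi^2$. This event is $\cS$-measurable. Finally, define the deterministic quantity
\[
X_i(t)=\max_{s\le t}\max_j\big(G_j(s)-G_i(s)\big)\ .
\]

\begin{lemma}\label{track}
On $\mathcal E$, every agent satisfies the following throughout round $t$, up to its play.
\begin{enumerate}
\item[(i)] $|y_i-x_i|\le\epsilon a_i$.
\item[(ii)] $|x_i-k_ia_i|\le(1+2\epsilon)a_i$. Right after a step taken at scale $a$, $|x_i-k_ia_i|\le2\epsilon a$.
\item[(iii)] $(L-2)a_i\le x_i\le5La_i$.
\item[(iv)] If $a_i\ge8D$, then $La_i\le X_i(t)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We use induction on $t$ for all agents together. In round $1$ we have $x_i=y_i=k_ia_i$, all scales are equal, and no step or raise occurs. Note that $x_i-x_j=G_j(s)-G_i(s)$ during round $s$.

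(i) Let $a$ be the scale of arm $i$ at agent $v$ when round $t$ begins. By (iii) in earlier rounds, $X_i(t-1)\le5La$. Consider any agent $u$ at a play $s<t$. If $a_i^u<8D^u$, then $\rho_i^u\ge\gamma/(16K)$, since scales are powers of two. Otherwise (iv) gives $a^u_i\le5a$, and so $\rho^u_i\ge\gamma(D^u)^2/(25Ka^2)$. By Eq.~\eqref{play}, arm $i$ is $a$-covered before $t$. The claim follows from Lemma~\ref{conc}(a) and the bound for $\xi^1$.

(ii) Just before play $t-1$, we had $|y_i-k_ia_i|<a_i$. That play changes $x_i$ by at most $1\le\epsilon a_i$, so the first bound holds when round $t$ begins. It also holds during a raise, when $|y_i-k_ia_i|\le a_i$. When a step is triggered, (i) shows that $x_i$ is at distance at least $(1-\epsilon)a$ from the copy, in the direction of the step. This distance is at most $(1+2\epsilon)a$, which proves the second bound. Doubling the scale leaves $k_ia_i$ unchanged.

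(iii) At play $t-1$ we had $\pi_i<1$, so $k_i\ge L+1$. After a step, $|y_i-k_ia_i|\le3\epsilon a_i$, and raises only increase $y_i$. Hence an arm takes at most one downward step per round. Thus $L\le k_i<4L$, and (ii) gives the claim.

(iv) The scale $a_i$ has been doubled at least once, since initially all scales are equal. Right after its last doubling, $x_i\ge(2L-\epsilon)a_i$. At that moment some arm $j$ had $a_j\le a_i/8$, so $x_j\le5La_i/8$. Therefore $X_i(t)\ge x_i-x_j\ge La_i$.
\end{proof}

Now fix $v,t$, and consider the execution up to, but not including, play $t$. For an epoch of arm $i$, let $\pi$ and $a$ be its values of $\pi_i$ and $a_i$. Let $\Delta x$ and $\Delta\lambda$ be the changes of $x_i$ and $\lambda$ over it. An epoch is \emph{complete} if it has ended with a step. By Lemma~\ref{track}(ii), on $\mathcal E$,
\begin{equation}\label{move}
|\Delta x-a|\le4\epsilon a\ \text{ if that step is upward},\qquad |\Delta x+a|\le4\epsilon a\ \text{ if it is downward}.
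\end{equation}
Over any initial part of an epoch, $x_i$ changes by at most $(1+4\epsilon)a$. Call a complete epoch \emph{quiet} if $\Delta\lambda<a/2$. Let $V$ be the sum of $\pi a$ over the quiet epochs of all arms.

\begin{lemma}\label{base}
On $\mathcal E$, we have $\max_iZ_i(t)\le7Lb_t+10\epsilon V$.
\end{lemma}
\begin{proof}
Here $D$ denotes its final value. The weights change only at steps, and the lags change only at raises and plays. Integrals below denote finite sums over raises and plays. Since $\langle w,g_s\rangle=0$ at each play,
\begin{equation}\label{identity}
J:=\int W\,d\lambda=\sum_i\int\rho_i\,dx_i+\sum_i\int\pi_i\,dx_i\ .
\end{equation}

For the first sum, note that $x_i\ge0$ and that $\rho_i$ decreases only when $a_i$ doubles. By summation by parts, $\int\rho_i\,dx_i$ is at most the sum of the values of $\rho_ix_i$ just before each doubling and at the end. At scale $a$, the current minimum scale is at most $\min\{a,D\}$. By Lemma~\ref{track}(iii), the value is then at most $(5L\gamma/K)\min\{a,D^2/a\}$. Summing over powers of two and over arms gives
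\[
\sum_i\int\rho_i\,dx_i\le15\gamma LD\ .
\]

For the second sum, use the potential $\phi_i=(1+\epsilon)a_i\pi_i/\epsilon$. Before any doubling, an upward step lowers it by $\pi a$, and a downward step increases it by $(1+\epsilon)\pi a$. By Eq.~\eqref{move}, a complete epoch satisfies
\[
\pi\Delta x\le(\text{decrease of }\phi_i)+5\epsilon\pi a\ .
\]
The unfinished epoch satisfies $\pi\Delta x\le(1+4\epsilon)\pi a\le\phi_i$. We telescope separately at each scale $a$, where the potential starts at $(1+\epsilon)^{1-L}a/\epsilon$. Lemma~\ref{track}(iv) gives $a_i\le\max\{4D,T\}\le4TD$. Hence all starting values sum to at most $8KTD(1+\epsilon)^{1-L}/\epsilon\le D$.

The complete epochs that are not quiet satisfy $\sum\pi a\le2\sum\pi\Delta\lambda\le2J$. Substituting into Eq.~\eqref{identity}, we get
\[
J\le15\gamma LD+D+5\epsilon V+10\epsilon J\ ,\qquad\text{and so}\qquad J\le(L-2)D+10\epsilon V\ .
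\]

Raises with $W>1$ have total length at most $J$. Every other raise happens because some scale is below the current threshold $b$. For a given $b$, these raises occur in a single round, and some arm $j$ has $a_j\le b/2$ throughout them. Its lag stays in $[0,5Lb/2]$, so their total length is at most $5Lb/2$. Summing over $b\le b_t$ and adding the initial offset gives $\lambda\le7Lb_t+J$. Finally, $Z_i(t)=\lambda-x_i\le\lambda-(L-2)D$.
\end{proof}

\begin{lemma}\label{gain}
With probability at least $1-\delta$, the event of Lemma~\ref{conc} holds, no $p_t$ is replaced by $q_t$, and for all $v,t$,
\[
\frac12\sum_{s<t}\chi_s\langle p_s-q_s,r_s\rangle\ge\frac V{400}-O(\sqrt{t\iota}+\iota)\ .
\]
\end{lemma}
\begin{proof}
Condition on $\cS$ and suppose that $\mathcal E$ holds. The rounds of an epoch in which its arm $i$ is active form an interval starting at $t_i$. For this epoch define the exact momentum
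\[
m_{s,i}=\sum_{s'=t_i}^{s-1}\chi_{s'}g_{s',i}\ .
\]
By Eq.~\eqref{indep}, $\E[\hat m_{s,i}\mid\cS]=m_{s,i}$ in each round of the epoch. If round $s-1$ is an active round of the epoch, then $|Z_i(s)-Z_i(t_i)|\le a/2+(1+4\epsilon)a$. The bound for $\xi^2$ gives
\begin{equation}\label{mbound}
\Big|m_{s,i}-\tfrac12\big(Z_i(s)-Z_i(t_i)\big)\Big|\le\epsilon a/2\ ,\qquad|m_{s,i}|\le0.8a\ .
\end{equation}
These bounds also hold for $s=t_i$.

\emph{Validity of $p_t$.} Consider
\[
U=\sum_{i\text{ active at }t}\frac{\pi_i}{a_i}\sum_{s=t_i}^{t-1}\chi_s\big(\tilde r^{(t)}_{s,i}-r_{s,i}\big)\ .
\]
This is a centered sum of independent contributions of the pairs $(u,s)$. For $s\ge t_i$ with $\chi_s=1$, Eq.~\eqref{play} gives $\tilde Q^{(t)}_{s,i}\ge q_{s,i}/2\ge\pi_i/2$. Each pair pulls one arm, so its uncentered contribution lies in $[0,2/D]$. The means sum to at most $t/D$, so the variances sum to at most $2t/D^2$. Since $D\ge b_t$, Eq.~\eqref{freed} gives $U\le\epsilon$ except with probability $e^{-\iota}$.

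Suppose that this bound and the event of Lemma~\ref{conc} hold. Eq.~\eqref{mbound} and the bound for $\xi^3$ give $\sum_i\beta_{t,i}\le(0.8+2\epsilon)/4\le1/4$. Together with Lemma~\ref{conc}(b), they also give $\hat m_{t,i}\ge-a_i$ for every active arm. Here the required coverage was shown in Lemma~\ref{track}(i), and it persists when $a$ increases. Thus $\beta_{t,i}\ge-q_{t,i}/4$, and $p_t\ge q_t/2$ is a probability vector.

\emph{Gain of the exact momentum.} When $p_s$ is not replaced, $\langle p_s-q_s,r_s\rangle=\sum_i\beta_{s,i}g_{s,i}$. The left side of the lemma then equals $(M+\Xi)/8$, where
\[
M=\sum_{\text{epochs}}\frac\pi a\sum_{s<t\text{ active}}\chi_sg_{s,i}\,m_{s,i}\ ,\qquad
\Xi=\sum_{\text{epochs}}\frac\pi a\sum_{s<t\text{ active}}\chi_sg_{s,i}\,(\hat m_{s,i}-m_{s,i})\ .
\]
Within an epoch we have $2\chi_sg_{s,i}m_{s,i}=m_{s+1,i}^2-m_{s,i}^2-\chi_sg_{s,i}^2$, which telescopes from $m_{t_i,i}=0$. In a quiet epoch all rounds are active, and $Z_i$ changes in absolute value by $|\Delta\lambda-\Delta x|\ge(\frac12-4\epsilon)a$. By Eq.~\eqref{mbound}, its final momentum has absolute value at least $a/5$. At play $s$ we also have $\sum_i\pi_i/a_i\le1/b_s\le1/\sqrt s$. Therefore
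\[
M\ge\frac V{50}-\frac12\sum_{s<t}\frac1{\sqrt s}\ge\frac V{50}-\sqrt t\ .
\]

\emph{Noise of the momentum.} We group the terms of $\Xi$ by the round $s'$ in which an observation was made. Only rounds with $\chi_{s'}=1$ matter. By Eq.~\eqref{mbound}, the sum of $\chi_sg_{s,i}$ over any interval of active rounds of one epoch has absolute value at most $2a$. Hence the centered variable $\xi^3_{s'}$ has a coefficient of absolute value at most $2\sum_i\pi_i\le2$. By Eq.~\eqref{freed}, these terms contribute at least $-O(\sqrt{t\iota}+\iota)$, except with probability $e^{-\iota}$.

The remaining terms come from $\tilde r$. Fix $s'$ and $i$, and let $\pi,a$ belong to the epoch in which round $s'$ is played. List the agents with $\chi^u_{s'}=1$ as $u_1=v,u_2,\dots$, in the order in which they enter $\cN_v(s',s)$ as $s$ grows. Put $z_l=q^{u_l}_{s',i}$. The centered indicator of $\{\sigma^{u_l}_{s'}=\sB,\ I^{u_l}_{s'}=i\}$ has the $\cS$-measurable coefficient
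\[
c_l=r_{s',i}\,\frac\pi a\sum_s\frac{\chi_sg_{s,i}}{\tilde Q^{(s)}_{s',i}}\ .
\]
The sum runs over the active rounds $s\in(s',t)$ of this epoch with $u_l\in\cN_v(s',s)$. These rounds form an interval. On it, the denominator is nondecreasing and at least $(z_1+\dots+z_l)/2$. Summation by parts and $\pi\le z_1$ give
\[
|c_l|\le\frac{4\pi}{z_1+\dots+z_l}\le4\ ,\qquad
\sum_l\frac{z_l}2c_l^2\le8\pi^2\sum_l\frac{z_l}{(z_1+\dots+z_l)^2}\le\frac{16\pi^2}{z_1}\le16\pi\ .
\]
Each pair $(u,s')$ pulls one arm. So the contributions of the pairs are independent, are bounded by $8$ after centering, and have total variance at most $16t$. By Eq.~\eqref{freed}, they also sum to at least $-O(\sqrt{t\iota}+\iota)$, except with probability $e^{-\iota}$.

We have used Eq.~\eqref{freed} three times for each pair $(v,t)$, conditioning only on $\cS$. Since $3NTe^{-\iota}\le\delta/2$, a union bound with Lemma~\ref{conc} completes the proof.
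\end{proof}

These lemmas now yield Theorem~\ref{upper}.
\begin{proof}
Work on the event of Lemma~\ref{gain}. Round $t$ adds at most $1$ to the regret. We apply the bound for $\xi^4$ with $a=b_t$, followed by Lemmas~\ref{base} and~\ref{gain}:
\[
\begin{aligned}
R_v(t)&\le1+\max_iZ_i(t)-\frac12\sum_{s<t}\chi_s\langle p_s-q_s,r_s\rangle+\epsilon b_t\\
&\le1+(7L+\epsilon)b_t+\Big(10\epsilon-\frac1{400}\Big)V+O(\sqrt{t\iota}+\iota)\ .
\end{aligned}
\]
The coefficient of $V$ is negative. Since $L=O(\iota)$ and $b_t\le4\Lambda\iota^{3/2}h_v(t)$, the theorem follows.
\end{proof}

\subsection{Proof of Theorem~\ref{lower}}\label{proof2}
We apply the change-of-measure argument of \cite{auer} to the observations that can reach $v$.
\begin{proof}
Fix $s<t'\le t$, and put $\tau=t'-s$, $n=n_v(s,t')$ and $\Delta=\frac18\min\{1,\sqrt{K/(n\tau)}\}$. All rewards outside the window $[s,t')$ are zero. Under $P_0$, the rewards inside it are independent Bernoulli variables with mean $\frac12$. Under $P_i$, the mean of arm $i$ is instead $\frac12+\Delta$.

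Consider the transcript consisting of all random seeds and the outcomes of all pairs preceding $(v,t')$. By transitivity, each pull in this transcript is determined by the seeds and its earlier rounds. It includes all pulls of $v$ in the window. By Lemma~\ref{basic}, it includes at most $n\tau$ pulls in the window altogether. Let $M_i$ count those of arm $i$, and let $T_i$ count those of arm $i$ made by $v$.

Pulls of the same arm in the same round reveal the same variable. The chain rule therefore gives, for the laws of the transcript,
\[
\mathrm{KL}(P_0\,\|\,P_i)\le-\tfrac12\ln(1-4\Delta^2)\,\E_0[M_i]\le4\Delta^2\,\E_0[M_i]\ .
\]
By Pinsker's inequality and concavity of the square root,
\[
\frac1K\sum_i\E_i[T_i]\le\frac\tau K+\tau\Delta\sqrt{\frac{2n\tau}K}\le\frac{3\tau}4\ .
\]
Thus for some $i$,
\[
\E_i[R_v(t)]\ge\Delta\big(\tau-\E_i[T_i]\big)\ge\frac1{32}\min\Big\{\tau,\sqrt{K\tau/n}\Big\}\ .
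\]

For the term $\sqrt t$, use the window $[1,t]$ with $\Delta=1/(8\sqrt t)$, and include all rewards in the transcript. Then $\mathrm{KL}(P_0\|P_i)\le4\Delta^2t$, and the same calculation gives regret at least $\sqrt t/32$. In both cases, some fixed reward sequence has expected regret at least the average. Choosing the case that attains the maximum in Eq.~\eqref{isolation} proves the theorem.
\end{proof}

\end{document}
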